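\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Ex}[Theorem]{Example}
\newenvironment{Example}{\begin{Ex}\upshape}{\end{Ex}}
\renewcommand{\subsection}[1]{\par\vspace{1.5ex}\noindent\textbf{#1.}}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\calC}{\mathcal C}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{Almost Surely Finite Hellinger Loss for Countable Regression Classes with Fixed Inputs and Unknown I.I.D.\ Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online regression where a countable class contains the true regression function, the inputs form an arbitrary fixed sequence, and the noise is i.i.d.\ with a completely unknown law. We construct one model selection rule which, for every noise law, almost surely stabilizes and has finite total Hellinger loss, up to a constant offset in the regression function. A variant removes the offset for centered noise. The result extends to noise that enters through any invertible map. It is sharp in two respects: no selection rule attains it for all noise laws in expectation, and none attains it for all noise laws if inputs may depend on past outputs. For symmetric noise with finite Fisher information, a second predictor overcomes both limitations. If this noise is also unimodal, the expected total loss is at most $96\ln w^{-1}$ plus a constant depending only on the noise law, where $w$ is the prior weight of the true function.
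\end{abstract}

\section{Introduction}

Prediction with a countable model class admits guarantees that cover the entire future. If the true model has prior weight $w$, the expected square Hellinger losses of the Bayes mixture add up to at most $\ln w^{-1}$. This is a form of Solomonoff's theorem \cite{Sol78}. Poland and Hutter \cite{PH05} proved the bound $21w^{-1}$ for the minimum description length (MDL) predictor in regression, on any input sequence. How much of this remains if the class contains the true regression function but says nothing about the noise?

In \cite{PH05} a model is a complete conditional density, so the exact noise law must appear on a countable list. Already Gaussian noise with an unknown real variance violates this. Recent work on approximate MDL \cite{LMTY26} also places the true distribution in the class. Yet the noise is usually the part of a regression problem about which least is known.

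For a known noise law, the limit of what can be learned is classical. By Kakutani's theorem \cite{Kak48}, two functions can be told apart with certainty if the square Hellinger distances between their output distributions have infinite sum. If the sum is finite, late observations carry almost no information. Shepp \cite{She65} showed that square summability of the differences is always necessary for a finite sum, and that it is sufficient exactly when the noise has finite Fisher information. For other laws the criterion depends on arbitrarily fine details of the noise. We ask whether this limit can be reached without knowing those details.

Adaptation to unknown noise has a long history. For regular parametric problems with finite Fisher information, it was developed by Stein, Stone, and Bickel \cite{Ste56,Sto75,Bic82}. Compton and Valiant \cite{CV25} nearly attain the known-noise Hellinger rate in location estimation for mixtures of symmetric log-concave laws, and show that this is impossible for general symmetric unimodal laws. Adaptive linear regression is studied in \cite{CS26}. The bounds for $\rho$-estimators \cite{BB18} allow an unknown error density, at a price for approximating it. These results concern the error at a given sample size and do not yield a finite total loss for every noise law. Eventually correct decisions between hypotheses have been studied for i.i.d.\ observations \cite{Cov73,DP94}. With arbitrary inputs, however, the evidence against a wrong model may accumulate arbitrarily slowly. Sequential tests of the i.i.d.\ hypothesis are also available \cite{Vov21,RRLK22}, but we know of none that reaches Kakutani's boundary for every noise law.

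In this paper we show that, on any fixed input sequence, the almost sure finiteness of the total Hellinger loss requires no knowledge of the i.i.d.\ noise beyond a convention for its center. The idea is to judge early observations with a noise law estimated from much later ones, and to wait until this estimate promises a decisive comparison. Section \ref{secReg} contains this main result. Section \ref{secExp} gives Solomonoff-type bounds in expectation for symmetric noise with finite Fisher information, also for inputs that depend on past outputs. Section \ref{secLim} shows that for general noise, no selection rule admits either of these improvements. Section \ref{secConc} concludes.

\section{Regression}\label{secReg}

We work in the online framework and disregard computational cost. At time $t$ the learner sees $x_t$, makes a prediction, and then observes $y_t$.

\subsection{Setup}
Let $\calX$ be arbitrary, and let $\calC$ be a countable class of functions $g:\calX\to\R$ with weights $w_g>0$, $\sum_g w_g=1$. The outputs are
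\[
y_t=f(x_t)+\eps_t,
\]
where $f\in\calC$ and the $\eps_t$ are i.i.d.\ with an unknown law $P$. In this section $x_1,x_2,\ldots$ is any fixed sequence, not known to the learner in advance. Random inputs that are independent of the noise are covered by conditioning.

We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the square Hellinger distance, $\aff=1-h^2/2$ for the affinity, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Recall that
\begin{equation}\label{eqStd}
\TV^2\le h^2,\qquad \tfrac12\aff^2\le 1-\TV\le\aff .
\end{equation}
The affinity is multiplicative over products and does not decrease under measurable maps. It is the limit of the affinities on any refining sequence of finite partitions that generates the $\sigma$-field. Kakutani's theorem states that two infinite product measures with equivalent corresponding factors are equivalent if the factors have $\sum h^2<\infty$, and are singular otherwise.

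Let $P_\delta$ be the law of $\eps+\delta$ for $\eps\sim P$. A prediction that misses $f(x_t)$ by $\delta$ suffers the \emph{Hellinger loss}
\[
d_P(\delta)=h^2(P,P_\delta)=d_P(-\delta).
\]
If $P$ is known and has a bounded density, this is exactly the loss of static MDL whose expected sum is bounded by $21w_f^{-1}$ in \cite[Corollary 4]{PH05}. Our learner does not know $P$, and hence does not even know its loss function.

With $\kappa=\min_{|u|\le1}\E\tanh'(\eps+u)>0$, every law $P$ satisfies
\begin{equation}\label{eqKappa}
\kappa\min\{|\delta|,1\}\le|\E\tanh(\eps+\delta)-\E\tanh\eps|\le2\sqrt{d_P(\delta)}.
\end{equation}
So the loss is at least quadratic near zero. It may be much larger.

\begin{Example}\label{exUniform}
Let $\calC$ consist of the zero function and $f(x)=x$. Take $x_t=1/t$ and $P$ uniform on $[-1,1]$, so that $d_P(\delta)=|\delta|$ for $|\delta|\le2$. Suppose MDL is run as if the noise were standard Gaussian. The log-likelihood ratio in favor of $f$ is $\sum_t(\eps_t/t+1/(2t^2))$, which converges almost surely. If $w_f$ is small, then with probability close to one MDL keeps the zero function forever. Its total loss is then $\sum_t1/t=\infty$.
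\end{Example}

Our argument does not use additivity, so we give it in a more general form. Let the co-domain $\calY$ be a standard Borel space. A \emph{model} $\nu$ assigns to each input $x$ a Borel bijection $r_\nu(x,\cdot)$ of $\calY$, the \emph{residual map}. We abbreviate $r_{\nu,t}=r_\nu(x_t,\cdot)$. A function $g$ corresponds to $r(x,y)=y-g(x)$. Other instances are heteroscedastic models $(y-g(x))/s(x)$ with $s>0$, invertible networks on $\R^d$, and permutations of class labels.

For a law $Q$ on $\calY$, let $\nu_t^Q$ be the law of $r_{\nu,t}^{-1}(\eps)$ with $\eps\sim Q$. The model $\mu$ is \emph{true} with noise $P$ if the $y_t$ are independent with laws $\mu^P_t$. We then call $\nu$ \emph{adequate} if
\begin{equation}\label{eqAdequate}
\sum_{t=1}^\infty h^2(\mu_t^P,\nu_t^Q)<\infty\quad\mbox{for some law $Q$ on $\calY$.}
\end{equation}
In this case the laws of $(y_s,y_{s+1},\ldots)$ under $(\mu,P)$ and $(\nu,Q)$ have affinity tending to one as $s\to\infty$. Thus late observations cannot separate an adequate model from the true one.

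\subsection{Delayed Comparisons}
Identify $\calY$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Let $[z]_n$ denote the first $n$ bits of $z$, and $[Q]_n$ the corresponding image of a law $Q$. We use the disjoint time blocks
\[
B_n=\{32^n+1,\ldots,2\cdot32^n\},\qquad n\ge1.
\]
To test a model $\nu$ against a challenger $\lambda$, put
\[
z_t=r_{\nu,t}(y_t),\qquad e_t=r_{\lambda,t}(y_t),\qquad T_t=r_{\nu,t}\circ r_{\lambda,t}^{-1}.
\]
Then $z_t=T_t(e_t)$. From the late block $B_n$, each model obtains an estimate for the law of the early data $Z_n=([z_1]_n,\ldots,[z_n]_n)$:
\begin{align*}
F_n&=\bigotimes_{t=1}^n\big(\mbox{empirical law of }[z_s]_n,\ s\in B_n\big),\\
G_n&=\bigotimes_{t=1}^n\big(\mbox{empirical law of }[T_t(e_s)]_n,\ s\in B_n\big).
\end{align*}
For $l\ge1$, \emph{test number $l$} waits for the first $n>l$ such that
\begin{equation}\label{eqTrigger}
\sum_u\min\{F_n(u),G_n(u)\}\le4^{-l}.
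\end{equation}
It stops at the end of that block. It \emph{rejects} $\nu$ if $G_n(Z_n)>F_n(Z_n)$, that is, if the challenger gives the early data the shorter description. Otherwise it \emph{accepts}. The test need not ever stop.

Now let $\calC=\{\nu_1,\nu_2,\ldots\}$ be a countable class of models with positive weights summing to one. For an integer $k\ge1$, call the pair $(\nu,k)$ \emph{refuted} once, for some $j$ and some $l\ge k+j$, test number $l$ of $\nu$ against $\nu_j$ has rejected. At each time, our rule selects the model of the unrefuted pair that minimizes
\begin{equation}\label{eqRule}
\log_2w_\nu^{-1}+k,
\end{equation}
with ties broken in a fixed order. This is a form of identification by enumeration \cite{Gol67}. At any finite time, all pairs with large $k$ are unrefuted. The minimum is attained because the numbers $w_\nu2^{-k}$ sum to one.

\subsection{Convergence Results}
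The rule depends only on the class and the weights. Our main result is that it works for all noise laws simultaneously.

\begin{Theorem}\label{thMain}
Fix any input sequence. Let $\mu\in\calC$ be true with an arbitrary noise law $P$. Then:
\begin{enumerate}
\item[(i)] Almost surely the rule \eqref{eqRule} selects the same model from some time on, and this model is adequate.
\item[(ii)] For each $\alpha\in(0,1)$, with probability at least $1-\alpha$ the selected model changes at most $12\,\alpha^{-1}w_\mu^{-1}$ times.
\end{enumerate}
\end{Theorem}

In additive regression a constant can be moved between $f$ and the noise, so some convention is needed to define $f$. Fix a strictly increasing Lipschitz function $\psi:\R\to\R$. Call $P$ \emph{centered} if $\E\psi(\eps)=0$ and $\E|\psi(\eps)|^\gamma<\infty$ for some $\gamma>1$, which need not be known. For $\psi(z)=z$ this means zero mean and a finite moment of order above one. For $\psi=\tanh$, every symmetric law is centered, and every law has exactly one centered translate. The \emph{centered rule} is \eqref{eqRule}, where in addition $(g,k)$ is refuted as soon as
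\begin{equation}\label{eqCenter}
\Big|\sum_{t=1}^n\psi\big(y_t-g(x_t)\big)\Big|>\frac{kn}{\ln(n+1)}\quad\mbox{for some }n.
\end{equation}

\begin{Cor}\label{corReg}
Consider additive regression with $f\in\calC$, fixed inputs, and any noise law $P$. Let $g_t$ be the function selected at time $t$, and $\Delta_t=f(x_t)-g_t(x_t)$. For the rule \eqref{eqRule}, almost surely there is $c\in\R$ with $\sum_td_P(\Delta_t-c)<\infty$. If $P$ is centered, then the centered rule satisfies
\[
\sum_{t=1}^\infty d_P(\Delta_t)<\infty\quad\mbox{almost surely.}
\]
In particular, for centered noise it almost surely achieves $\sum_t\Delta_t^2<\infty$. It achieves $\sum_t|\Delta_t|<\infty$ if the noise is uniform, and $\Delta_t=0$ for all large $t$ if the noise has an atom.
\end{Cor}

Both statements rest on the following property of the delayed comparisons.

\begin{Lemma}\label{lemTest}
Fix the inputs and consider test number $l$ of $\nu$ against $\lambda$.
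\begin{enumerate}
\item[(i)] If $\nu$ is true, the test rejects with probability at most $3\cdot2^{-l}$.
\item[(ii)] If $\lambda$ is true and $\nu$ is not adequate, it rejects with probability at least $1-3\cdot2^{-l}$.
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof.}
Let $L_n$ be the actual law of $Z_n$. The empirical law of $32^n$ i.i.d.\ draws from a distribution $(p_u)$ on $2^n$ points has expected total variation error at most
\[
\tfrac12\sum_u\sqrt{p_u/32^n}\le\tfrac124^{-n}.
\]
Total variation is subadditive over products. So if $\nu$ is true, then
\begin{equation}\label{eqEst}
\E\,\TV(L_n,F_n)\le\tfrac n24^{-n}\le2^{-n}.
\end{equation}
If $\lambda$ is true, then for each $t$ the variables $T_t(e_s)$, $s\in B_n$, are i.i.d.\ with the law of $z_t$. Hence \eqref{eqEst} holds with $G_n$ in place of $F_n$.

We next bound the probability of a wrong decision. The event \eqref{eqTrigger} depends only on the outputs in $B_n$. Let $\pi_n$ be its probability. The blocks are independent, so the test reaches block $n$ with probability $u_n=\prod_{l<i<n}(1-\pi_i)$.

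Assume that $\nu$ is true, and condition on outputs in $B_n$ that satisfy \eqref{eqTrigger}. This fixes the set $S=\{G_n>F_n\}$, and $F_n(S)\le4^{-l}$. It does not change the joint law of $Z_n$ and the earlier blocks. Therefore the conditional probability of reaching block $n$ and rejecting there is at most
\[
\min\{u_n,L_n(S)\}\le\min\{u_n,4^{-l}\}+\TV(L_n,F_n)\le2^{-l}\sqrt{u_n}+\TV(L_n,F_n).
\]
Since $\pi_n\sqrt{u_n}\le2(\sqrt{u_n}-\sqrt{u_{n+1}})$, the probability of ever rejecting is at most
\[
\sum_{n>l}\big(2^{-l}\pi_n\sqrt{u_n}+2^{-n}\big)\le3\cdot2^{-l}.
\]
This is (i). If $\lambda$ is true, the same computation applies to $G_n$ and the set $\{G_n\le F_n\}$. It bounds the probability of accepting by $3\cdot2^{-l}$.

It remains to show that under the assumptions of (ii), the test stops almost surely. Let $Q_t$ be the law of $z_t$. The space $\{0,1\}^{\mathbb N}$ is compact. Hence along a deterministic subsequence $(n_i)$, the block averages $32^{-n}\sum_{s\in B_n}Q_s$ converge on all cylinders to a law $Q$ on $\{0,1\}^{\mathbb N}$.

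We claim that $\sum_th^2(Q_t,Q)=\infty$. Otherwise $Q_t\to Q$ in total variation, so $Q(\calY)=1$. Since $r_{\nu,t}$ is a Borel isomorphism, we would then have $h^2(Q_t,Q)=h^2(\lambda_t^P,\nu_t^Q)$, and $\nu$ would be adequate.

The claim gives $\prod_t\aff(Q_t,Q)=0$. Taking first enough factors and then enough bits, we find an $m$ with
\begin{equation}\label{eqWitness}
\prod_{t=1}^m\aff([Q_t]_m,[Q]_m)<4^{-l}.
\end{equation}
For $n\ge m$, restrict $F_n$ and $G_n$ to the first $m$ bits of the first $m$ coordinates. Each empirical frequency involved is an average of $32^n$ independent indicators. By Chebyshev's inequality and the Borel--Cantelli lemma, the two restrictions converge almost surely along $(n_i)$ to $[Q]_m^{\otimes m}$ and $\bigotimes_{t\le m}[Q_t]_m$, respectively. By \eqref{eqWitness}, their affinity is eventually below $4^{-l}$ along this subsequence. It is an upper bound on $\aff(F_n,G_n)$, and so by \eqref{eqStd} on the left side of \eqref{eqTrigger}. Thus the test stops. \eop

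\noindent\emph{Proof of Theorem \ref{thMain}.}
By Lemma \ref{lemTest}(i), the pair $(\mu,k)$ is ever refuted with probability at most
\[
\sum_{j\ge1}\sum_{l\ge k+j}3\cdot2^{-l}=6\cdot2^{-k}.
\]
Suppose it is never refuted. Then only pairs $(\nu,k')$ with $w_\nu2^{-k'}\ge w_\mu2^{-k}$ are selected, and there are at most $2^kw_\mu^{-1}$ of them. A selected pair is abandoned only when it is refuted, and refutation is permanent. Choosing $k$ with $6\cdot2^{-k}\le\alpha<12\cdot2^{-k}$ proves (ii). It also follows that almost surely the rule settles on a pair that is never refuted.

Let $\nu$ be inadequate. By Lemma \ref{lemTest}(ii) and the Borel--Cantelli lemma, almost surely all but finitely many tests of $\nu$ against $\mu$ reject. Then every pair $(\nu,k)$ is eventually refuted. As $\calC$ is countable, (i) follows. \eop

\noindent\emph{Proof of Corollary \ref{corReg}.}
Let $g$ be adequate and $\delta_t=f(x_t)-g(x_t)$. Then $\sum_th^2(P_{\delta_t},Q)<\infty$ for some $Q$, so $P_{\delta_t}\to Q$ in total variation. The $\delta_t$ are bounded, since otherwise $Q$ would vanish on all bounded sets. Each limit point $c$ satisfies $P_c=Q$, and different translates of $P$ are different laws. Therefore $\delta_t\to c$ and $\sum_td_P(\delta_t-c)<\infty$. With Theorem \ref{thMain}, this gives the first assertion.

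Now let $P$ be centered, where we may assume $\gamma<2$. The Marcinkiewicz--Zygmund strong law gives $\sum_{t\le n}\psi(\eps_t)=o(n^{1/\gamma})$ almost surely. So $(f,k)$ also survives \eqref{eqCenter} for all large $k$. As before, the centered rule settles on a pair $(g,k)$ that is never refuted, with $g$ adequate. For each adequate $g$, the Lipschitz property and the strong law give
\[
\frac1n\sum_{t=1}^n\psi(\eps_t+\delta_t)\longrightarrow\E\psi(\eps+c)\quad\mbox{almost surely.}
\]
If $c\ne0$ the limit is nonzero, and \eqref{eqCenter} refutes all pairs $(g,k)$. Hence the final function has $c=0$, and the total loss is finite.

In particular $\Delta_t\to0$. The quadratic statement now follows from \eqref{eqKappa}, and the one for uniform noise as in Example \ref{exUniform}. If $P(\{z\})=a>0$, then $P_\delta(\{z\})\le a/2$ for all small $\delta\ne0$. Each such error costs at least $a^2/4$, so there are only finitely many. \eop

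\section{Bounds in Expectation}\label{secExp}

We now allow \emph{feedback}. Formally, there is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, while $\eps_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The functions in $\calC$ are measurable, and the noise is additive.

The law $P$ has \emph{finite Fisher information} if it has a density $p$ such that $\sqrt p$ is absolutely continuous and $I=4\int((\sqrt p)')^2<\infty$. In this case
\begin{equation}\label{eqFisher}
d_P(\delta)\le\min\{I\delta^2/4,\,2\}.
\end{equation}

\begin{Theorem}\label{thExp}
There is a deterministic predictor $(m_t)$, depending only on $\calC$ and $w$, with the following properties. Let $f\in\calC$, let $P$ be symmetric about zero, and allow feedback. Put $\Delta_t=f(x_t)-m_t$. Then, with constants $C_P$ depending only on $P$:
\begin{enumerate}
\item[(i)] $\sum_t\E\min\{\Delta_t^2,1\}\le C_P(1+\ln w_f^{-1})$.
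\item[(ii)] If $P$ has finite Fisher information, $\sum_t\E\,d_P(\Delta_t)\le C_P(1+\ln w_f^{-1})$.
\item[(iii)] If $P$ has finite Fisher information and is unimodal, $\sum_t\E\,d_P(\Delta_t)\le96\ln w_f^{-1}+C_P$.
\end{enumerate}
\end{Theorem}

In (iii), each of uncountably many noise laws is charged as if it had a finite description length. The proof combines known tools. Odd functions give bets that are fair under all symmetric laws \cite{RRLK20}. Pairwise tests are turned into online predictions also in \cite{WGS23}. We let two multiplicative weights learners play against each other, in the spirit of \cite{FS99}, using the update of \cite{CMS07}. The additional point is that countably many bets suffice for all the laws in (iii).

\medskip\noindent\emph{Proof.}
Let $\Phi$ be a countable set of odd, compactly supported $C^1$ functions that is dense among all such functions in the $C^1$ norm. Write $\langle\cdot\rangle$ for clipping to $[-1,1]$. A \emph{score} is a function $\tau(\delta,r)$ with $\tau(-\delta,r)=-\tau(\delta,r)$ that has one of two forms for $\delta\ge0$. The first is $c\min\{\delta,1\}\tanh r$ with rational $c\in(0,1]$. The second is
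\[
\tau(\delta,r)=\begin{cases}
\langle\delta\varphi_0(r)\rangle&\mbox{if }\delta\le\delta_0,\\
\langle\varphi_i(r)\rangle&\mbox{if }\delta_{i-1}<\delta\le\delta_i,\ 1\le i\le N,\\
\tanh r&\mbox{if }\delta>\delta_N,
\end{cases}
\]
with rational $0<\delta_0<\cdots<\delta_N$ and $\varphi_i\in\Phi$. Scores are odd in $r$ and bounded by one. Enumerate them as $\tau_1,\tau_2,\ldots$, and define the even functions
\[
J_j(\delta)=\E\big[2\tau_j(\delta,\delta+\eps)-\tau_j(\delta,\delta+\eps)^2\big].
\]

A \emph{challenger} is a pair $b=(g',j)$ with $g'\in\calC$. Against $g\in\calC$ it obtains
\[
a_t(g,b)=\tau_j\big(g'(x_t)-g(x_t),\,y_t-g(x_t)\big),\qquad U_t(g,b)=1-e^{-a_t(g,b)/4}.
\]
Start with $W_1(g)=w_g$ and $V_1(g',j)=w_{g'}2^{-j}$. With bars denoting normalized weights, update
\begin{align*}
W_{t+1}(g)&=W_t(g)\Big(1-\sum_b\bar V_t(b)U_t(g,b)\Big),\\
V_{t+1}(b)&=V_t(b)\Big(1+\sum_g\bar W_t(g)U_t(g,b)\Big).
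\end{align*}
Since $|U|\le0.3|a|$, all weights stay positive. The prediction $m_t$ is the lower median of the values $g(x_t)$ under $\bar W_t$.

In each step the two total weights are multiplied by $1-u$ and $1+u$ for the same number $u$. So their product never exceeds one. In particular $W_{n+1}(f)V_{n+1}(b^*)\le1$ for $b^*=(f,j)$. Taking logarithms and using Jensen's inequality,
\begin{equation}\label{eqGame}
\sum_{t=1}^n\Big[\sum_g\bar W_t(g)\ln(1+U_t(g,b^*))+\sum_b\bar V_t(b)\ln(1-U_t(f,b))\Big]\le2\ln w_f^{-1}+j\ln2.
\end{equation}
The term $\ln(1-U_t(f,b))=-a_t(f,b)/4$ is an odd function of $\eps_t$, so its conditional mean is zero. Moreover,
\[
\ln(1+U)=\frac a4+\ln(1-U^2)\ge\frac a4-\frac{0.09a^2}{0.91}\ge\frac{2a-a^2}8.
\]
Taking expectations in \eqref{eqGame} thus gives
\[
\sum_{t=1}^n\E\sum_g\bar W_t(g)J_j\big(f(x_t)-g(x_t)\big)\le16\ln w_f^{-1}+8j\ln2.
\]
At least half of the weight $\bar W_t$ lies on functions whose error is at least $|\Delta_t|$. So for every $\ell$ with $0\le\ell\le J_j$ that is a nondecreasing function of $|\delta|$,
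\begin{equation}\label{eqMedian}
\sum_{t=1}^\infty\E\,\ell(\Delta_t)\le32\ln w_f^{-1}+16j\ln2.
\end{equation}
By \eqref{eqKappa}, a score of the first form with $c\le\kappa$ has $J_j(\delta)\ge c^2\min\{\delta^2,1\}$. This proves (i), and (ii) follows with \eqref{eqFisher}.

In (iii), $\sqrt p$ is a mixture of indicators of centered intervals. The overlap of two such intervals does not increase when one is shifted away, so $d_P$ is nondecreasing in $|\delta|$ (compare \cite[Lemma 3.13]{CS26}). By \eqref{eqMedian}, it suffices to find a score of the second form whose function $J$ satisfies $J\ge d_P/3$. We treat three ranges of $\delta>0$.

For small $\delta$, let $S=-p'/p$, an odd function with $\E S(\eps)^2=I$. Integration by parts gives
\[
\lim_{\delta\to0}J(\delta)/\delta^2=2\E\varphi_0'(\eps)-\E\varphi_0(\eps)^2=I-\E(\varphi_0(\eps)-S(\eps))^2.
\]
This exceeds $I/2$ for a suitable $\varphi_0\in\Phi$. By \eqref{eqFisher}, $J\ge d_P$ on some interval $[0,\delta_0]$.

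As $\delta\to\infty$, the choice $\tanh r$ gives $J(\delta)\to1$, while $d_P/3\le2/3$. This determines $\delta_N$.

Finally, fix $\delta\in[\delta_0,\delta_N]$. Put $p_\pm=p(\cdot\mp\delta)$, $q=(p_++p_-)/2$, and $\tau^*=(p_+-p_-)/(2q)$, with $0/0=0$. Then $q$ is even, $\tau^*$ is odd, $|\tau^*|\le1$, and $p_+=q(1+\tau^*)$. For a bounded odd function $\tau$ we therefore have
\[
\int p_+(2\tau-\tau^2)=\int q\,\tau^{*2}-\int q(\tau-\tau^*)^2.
\]
The first integral on the right is at least $d_P(2\delta)/2\ge d_P(\delta)/2>0$. The second can be made arbitrarily small with $\tau=\langle\varphi\rangle$, $\varphi\in\Phi$. So some $\varphi$ achieves $J>d_P/3$ at $\delta$, and by continuity in a neighborhood of $\delta$. Compactness of $[\delta_0,\delta_N]$ provides the required rational partition. The resulting index $j$ depends only on $P$. \eop

\section{Limits of Adaptation}\label{secLim}

Corollary \ref{corReg} is an almost sure statement, and it assumes fixed inputs. We now show that both restrictions are necessary for selection rules, already for the two functions $f_\theta(x)=\theta x$, $\theta\in\{0,1\}$, on $\calX=[0,1]$. A \emph{selector} chooses $\theta_t\in\{0,1\}$ as a measurable function of $x_1,\ldots,x_t$ and $y_1,\ldots,y_{t-1}$. On this class, all predictors above are selectors. If $f_\theta$ is true, the total loss is $\sum_td_P(x_t)\mathbf 1\{\theta_t\ne\theta\}$.

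\begin{Theorem}\label{thLim}
For every selector the following holds.
\begin{enumerate}
\item[(i)] There are a $\theta$, a fixed input sequence, and an even noise density that is H\"older continuous of every order $\alpha<1$, such that the expected total loss is infinite.
\item[(ii)] There are a $\theta$, an input mechanism with feedback, and an even continuous noise density, such that the total loss is infinite with positive probability.
\end{enumerate}
In both cases the density lies between two positive multiples of $e^{-|z|}$.
\end{Theorem}

Both parts hide oscillations in the noise density. Call a density \emph{tame} if it is even and positive and its logarithm is Lipschitz. A tame density $p$ is bounded and Lipschitz and has finite Fisher information. Since $p'$ is integrable, $\hat p(\omega)=\int p(z)\cos\omega z\,dz$ is $o(1/\omega)$ as $\omega\to\infty$. We start from $\frac12e^{-|z|}$ and repeatedly pass to the tame density
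\[
p^{a,\omega}(z)=p(z)\,\frac{1+a\cos\omega z}{1+a\hat p(\omega)},\qquad0<a\le\tfrac14.
\]
Under $p^{a,\omega}$,
\begin{equation}\label{eqCos}
\E\cos\omega\eps=\frac{\hat p(\omega)+a(1+\hat p(2\omega))/2}{1+a\hat p(\omega)}.
\end{equation}
For any symmetric $P$ we have $\E\cos\omega(\eps+\delta)=\cos(\omega\delta)\,\E\cos\omega\eps$. With \eqref{eqStd}, this shows that
\begin{equation}\label{eqCost}
\E\cos\omega\eps\ge a/3\ \mbox{ and }\ \cos\omega\delta\le0\quad\mbox{imply}\quad d_P(\delta)\ge a^2/36.
\end{equation}

\subsection{Infinite Expected Loss}
For (i) we use the standard $\chi^2$ method for mixtures \cite{IS03}. Suppose a tame $p$ and $s$ inputs have been chosen. Append a block of $n$ copies of $\delta=n^{-1/2}$. Under noise $p$, consider the two laws of the $s+n$ outputs for $\theta=0,1$. By \eqref{eqFisher}, their affinity stays bounded away from zero as $n\to\infty$. So by \eqref{eqStd} there is $\beta>0$ such that, for all large $n$ and at each time in the block, the two error probabilities of the selector add up to at least $\beta$.

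Put $L=100/\beta$ and $a=\sqrt{L/n}$. For $1\le i\le M$, let $\omega_i=(2i-1)\pi/\delta$ and $p_i=p^{a,\omega_i}$. For fixed $M$ and $n\to\infty$,
\[
\int\frac{p_ip_j}p=1+a^2\big(\tfrac12\mathbf 1\{i=j\}+o(1)\big).
\]
Hence the $\chi^2$ divergence of $M^{-1}\sum_ip_i^{\otimes(s+n)}$ from $p^{\otimes(s+n)}$ is
\[
\frac1{M^2}\sum_{i,j}\Big(\int\frac{p_ip_j}p\Big)^{s+n}-1\ \longrightarrow\ \frac{e^{L/2}-1}M.
\]
Fix $M$ so large that the corresponding total variation distance is eventually below $\beta/4$. Averaging over $i$, we find a noise density $p_i$ under which the expected number of errors in the block, summed over $\theta$, is at least $n\beta/2$.

Since $\hat p(\omega_i)=o(a)$, the value in \eqref{eqCos} is $a/2+o(a)$. So \eqref{eqCost} applies for large $n$. The expected loss in the block, summed over $\theta$, is then at least $L\beta/72>1$.

As $n\to\infty$, we have $p_i/p\to1$ uniformly. The Lipschitz constant of $p_i-p$ stays bounded, because $a\omega_M$ is constant. Thus $p_i-p\to0$ in the H\"older norm of any order below one.

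Now iterate. In step $k$, take $n$ so large that $\ln p$ changes by at most $\eta_k$ uniformly, and $p$ by at most $\eta_k$ in the H\"older norm of order $1-1/(k+1)$. The expected loss on a given block is continuous in the noise law with respect to total variation. So we can choose the $\eta_k\le2^{-k}$ successively small enough that each block keeps a summed loss of at least one in the limit. The limit density has the stated regularity, and the expected total loss is infinite for at least one $\theta$. \eop

\subsection{Failure under Feedback}
For (ii), the inputs will follow a path in a binary tree. The path turns right after blocks whose outputs happen to favor $\theta=1$. The noise law is arranged so that the selector can evaluate these blocks earlier than the others. The construction was suggested by the fact that the ones of a random real approximable from below can be anticipated by an enumerable rule; compare \cite{HM07}.

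We maintain a current tame density $p$ and a finite list of \emph{recorded} quantities, each with a positive tolerance. Each is the expectation of a fixed bounded measurable function of finitely many noise variables. Such an expectation under $p^{a,\omega}$ tends to its value under $p$ as $\omega\to\infty$. Indeed, after expanding $\prod_t(1+a\cos\omega z_t)$, every nonconstant term vanishes in the limit by the Riemann--Lebesgue lemma.

We use two operations on finite binary strings $\sigma$. Each is applied at most once to any string.

To \emph{open} $\sigma$ as the $i$th string, set $a_\sigma=4^{-i}$, $n_\sigma=a_\sigma^{-2}$, and $\delta_\sigma=1/q_\sigma$. Here $q_\sigma$ is a new odd prime, so large that $R_\sigma(z)=p(z-\delta_\sigma)/p(z)$ satisfies $|\ln R_\sigma|\le a_\sigma^2$.

To \emph{activate} this $\sigma$ later, replace $p$ by $p^{a_\sigma,2\pi m}$. The integer $m$ is divisible by $q_\tau$ for every other string $\tau$ opened so far, and $m\equiv(q_\sigma-1)/2$ modulo $q_\sigma$. Thus $\cos(2\pi m\delta_\sigma)\le0$, and the other ratios $R_\tau$ are unchanged. The Chinese remainder theorem provides arbitrarily large such $m$. Take $m$ so large that every recorded quantity changes by less than $2^{-i}$ times its tolerance, and that $\E\cos(2\pi m\eps)>5a_\sigma/12$, which is possible by \eqref{eqCos}. Then record this last expectation with tolerance $a_\sigma/12$.

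Whatever operations are performed, $\sum a_\sigma<\infty$ implies that $\ln p$ converges uniformly. Let $P$ be the limit law. Its density has the properties stated in (ii), and all recorded quantities stay within their tolerances. From now on $R_\sigma$ refers to $P$. By \eqref{eqCost} and the identity $d_P(\delta_\sigma)=\E(\sqrt{R_\sigma(\eps)}-1)^2$, an opened string satisfies
\begin{align}
n_\sigma d_P(\delta_\sigma)&\le a_\sigma^2&&\mbox{if it is never activated,}\label{eqIdle}\\
n_\sigma d_P(\delta_\sigma)&\ge\tfrac1{36}\ \mbox{ and }\ |\ln R_\sigma|\le3a_\sigma&&\mbox{if it is activated.}\label{eqActive}
\end{align}

Let $\sigma$ be a finite or infinite string whose proper prefixes are opened. It defines an experiment $\Lambda_\sigma$ with one block for each bit. If the prefix $\tau$ is followed by the bit $b$, its block has $n_\tau$ inputs equal to $\delta_\tau$ and outputs $b\delta_\tau+\eps_t$. For finite $\sigma$, let $A_\sigma$ be the event that the selector chooses $1$ in at least half of the steps of the last block.

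Consider independent random bits, where the $k$th equals one with probability $1/(k+1)$. These probabilities have infinite sum. So we can partition the positive integers into finite intervals such that, with probability at least $1/2$, each interval contains a one. Call a string \emph{dead} if it covers one of these intervals completely with zeros.

The operations are ordered by the following depth-first search.
\begin{quote}
\textsc{Explore}$(\sigma)$: open $\sigma$; call \textsc{Visit}$(\sigma0)$; activate $\sigma$; call \textsc{Visit}$(\sigma1)$.

\textsc{Visit}$(\sigma)$: if $\sigma$ is dead, return. If $\sigma$ ends in $1$, record $\Lambda_\sigma(A_\sigma)$ under the current noise with tolerance $1/4$; if this value exceeds $1/2$, mark $\sigma$ as \emph{good} and return. In all remaining cases call \textsc{Explore}$(\sigma)$.
\end{quote}
Round one explores the empty string. Each further round explores, one after the other, the strings marked good in the preceding round. There are two cases.

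\emph{Case 1: some call never returns.} Then there is an infinite string $b$ such that, for every sufficiently long prefix, \textsc{Explore} is called and never returns. No prefix is dead, so $b$ has infinitely many ones. A long prefix followed by $0$ is never activated. By \eqref{eqIdle} and Kakutani's theorem, $\Lambda_b$ is therefore equivalent to the law of the outputs for $\theta=1$, noise $P$, and the same fixed inputs.

If $\sigma=\tau1$ is a long prefix, then $\tau$ was activated and $\sigma$ was not marked good. Thus $\Lambda_b(A_\sigma)\le3/4$. By Fatou's lemma, with $\Lambda_b$-probability at least $1/4$, infinitely many of these events fail. By \eqref{eqActive}, each failure costs at least $1/72$ when $\theta=1$. By equivalence, (ii) holds in this case.

\emph{Case 2: all calls return.} Then every opened string is activated. Draw $b$ from the random bits above, independently of the noise, and generate the blocks along $b$. If a dead prefix is reached, use input zero from then on. Let $\Lambda$ be the resulting joint law of the bits used and the data.

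With probability at least $1/2$, no prefix of $b$ is dead. Then $b$ passes through exactly one good string $\sigma$ of each round, and $\Lambda_\sigma(A_\sigma)\ge1/4$. So in each round, the event $A_\sigma$ of such a good prefix occurs with $\Lambda$-probability at least $1/8$. By Fatou's lemma, this happens in infinitely many rounds with probability at least $1/8$. Now \eqref{eqActive} gives
\begin{equation}\label{eqBad}
\Lambda\Big(\sum_td_P(x_t)\mathbf 1\{\theta_t=1\}=\infty\Big)\ge\frac18.
\end{equation}

It remains to imitate $\Lambda$ when $\theta=0$ is true. The input mechanism starts at the empty string. At a string $\tau$ of length $k-1$, it presents $n_\tau$ copies of $\delta_\tau$ and computes $K_k=\prod_tR_\tau(y_t)$ over this block. It moves to $\tau1$ with probability $K_k/(k+K_k)$, and otherwise to $\tau0$. After a dead string it presents only zeros, and we put $K_k=1$.

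On the first $n$ blocks and bits, the density of $\Lambda$ with respect to this process is
\[
\prod_{k=1}^n\frac{k+K_k}{k+1}.
\]
Each factor has conditional mean one. By \eqref{eqActive} we have $|R_\tau-1|\le5a_\tau$, so the conditional second moment of $K_k$ is at most $(1+25a_\tau^2)^{n_\tau}\le e^{25}$. The density is thus a martingale with second moments at most $\prod_k(1+e^{25}/(k+1)^2)<\infty$. Hence $\Lambda$ is absolutely continuous with respect to the true process. By \eqref{eqBad}, the total loss for $\theta=0$ is infinite with positive probability. \eop

\section{Discussion and Conclusions}\label{secConc}

For fixed inputs and centered i.i.d.\ noise, an almost surely finite Hellinger loss requires only the regression function to lie in a countable class. The noise may be discrete, singular, or heavy-tailed. One rule discards every function whose Hellinger loss would have infinite sum, however slowly that sum diverges.

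Ignorance of the noise does have a price. With a known bounded noise density, the expected total loss is finite \cite{PH05}. By Theorem \ref{thLim}, no selector keeps this property for all densities that are H\"older continuous of every order below one, and feedback can destroy even the almost sure statement. For symmetric noise, finite Fisher information removes both difficulties.

We have scored the regression function in the metric of the true noise. We do not claim that the noise law itself is learned with finite total loss. The rule of Section \ref{secReg} uses exponentially long delays, so it establishes what is possible and is not meant for practical use. Finally, the densities in Section \ref{secLim} oscillate. We do not know whether symmetry and unimodality alone, without finite Fisher information, suffice for an almost surely finite Hellinger loss under feedback.

\end{document}
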